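# A Sharp Penalty-Gain Criterion for Continuous-Time Nonsmooth Convex Resource Allocation without Constraint Qualifications

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu, Xue, Jia and Qin showed that a projection-free differential inclusion with penalty gain $(t+1)^2$ converges to an optimal solution of a nonsmooth convex resource allocation problem. They assume a connected undirected graph, an initial state satisfying the resource equation, bounded local constraint sets and Slater's condition. Keeping the first two hypotheses, this paper determines which gains allow Slater's condition to be dropped with no other constraint qualification in its place. Gains may have isolated nonintegrable poles, as in prescribed-time control. The inclusion converges to an optimal solution of every solvable problem whose cost subgradients grow at most linearly on the feasible region if and only if there are infinitely many poles and their gaps are square summable. On these problems, one explicit gain gives cost error $o(1/t)$ and distance $O(1/t^2)$ to the feasible region, even when no Lagrange multiplier exists. No algorithm whose finite-time outputs depend continuously on the constraint functions converges to an optimal solution of all these problems. For scalar allocations, and for analytic or polyhedral data, the original gain is shown to converge without any constraint qualification if the optimal set is nonempty and bounded.**

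***Index Terms*—Continuous-time algorithm, constraint qualification, multi-agent network, penalty method, resource allocation.**

## I. INTRODUCTION

In distributed resource allocation, agents with private costs and constraints divide a fixed resource by communicating with their neighbors. Continuous-time methods include Laplacian-gradient dynamics [2], projected primal-dual dynamics [3]–[5] and adaptive penalties [6]. Recent discrete-time work treats time-varying digraphs with strongly convex costs [7], and switching graphs with smooth convex costs and no local constraints [8]. The convergence analyses of these methods rest on the existence of Lagrange multipliers.

Fu, Xue, Jia and Qin [1] studied an algorithm whose only state is the allocation itself, and which weights the constraint violation by $(t+1)^2$. Their main result [1, Theorem 4.2] is convergence to a single optimal solution for convex nonsmooth data, under Slater's condition and with bounded local constraint sets. Slater's condition fails when the demand exhausts a capacity. With curved constraints there may then be no multiplier, so that no finite penalty is exact.

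The closest results without multipliers come from hierarchical minimization. When the optimal set is bounded, diagonal penalty methods approach that set [9], [10], but this does not make the allocation settle. Attouch and Czarnecki [11] obtain convergence to a point under an integrability condition linking the gain to the growth of the penalty; see also [12]. If the penalty dominates the $\alpha$-th power of the distance to the feasible region, their condition holds for $(t+1)^2$ when $\alpha<3$. A gain chosen in this way depends on an error bound for the whole network, which the agents need not know. Other related work concerns steepest descent coupled with penalty schemes [13], convergent penalty paths for tubular data [14], and nonconvergent central paths [15].

This paper asks whether a single gain, fixed in advance, can work without any constraint qualification. The contributions are as follows.

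- Gains with poles are admitted, an idea from prescribed-time control [16]. If the gaps between poles are square summable, the algorithm of [1] converges to an optimal solution of every solvable convex problem whose cost subgradients grow at most linearly on the feasible region (Theorem 4.1). This class contains all problems covered in [1]. No multiplier, error bound, projection or additional state is needed. Theorem 4.2 gives rates for explicit gains.
- Square summability is also necessary (Theorem 4.3). Every other gain, including $(t+1)^2$, fails on some problem with two agents, two resources and linear costs. Moreover, no algorithm whose finite-time outputs are continuous in the constraint functions solves all such problems (Theorem 4.4).
- If the optimal set is nonempty and bounded, the original gain needs no constraint qualification for tubular data (Theorem 4.5). These include all scalar problems and all analytic or polyhedral data.

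Two limitations are inherent. A gain that works for all problems must be unbounded on bounded time intervals. Also, without Slater's condition, the permanent feasibility in [1, Theorem 4.1] is impossible in general (Example 1). It is replaced here by feasibility at every pole.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\otimes$ is the Kronecker product and $s_+=\max\{0,s\}$. The fractional part of $s$ is $\{s\}$. The letter $C$ denotes constants that may depend on the problem, the gain and the initial state.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Nonsmooth Analysis

The subdifferential of a finite convex function has nonempty compact convex values and is monotone, locally bounded and upper semicontinuous [17].

*Lemma 2.1:* ([18, Sec. 5]) Let $\mathcal F(t,x)$ have nonempty compact convex values, be measurable in $t$ and upper semicontinuous in $x$, and be bounded on compact subsets of $[a,c)\times\mathbb R^N$. Then $\dot x\in\mathcal F(t,x)$ has a locally absolutely continuous solution from every initial value. It extends to $[a,c)$ unless it becomes unbounded before time $c$.

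The next notion, a variant of Champion's tubularity [14], is needed only for Theorem 4.5.

*Definition 2.1:* A convex $\varphi:\mathbb R^N\to\mathbb R$ is *tubular* if the following holds. Whenever $\varphi(z+sw)=\varphi(z)+cs$ for all small $|s|$, also $\varphi(u+sw)=\varphi(u)+cs$ for all $u$ near $z$ and all small $|s|$.

*Lemma 2.2:* Convex functions of one variable, strictly convex functions and real analytic convex functions are tubular. Tubularity is preserved by affine substitutions, finite sums and finite maxima. In particular, polyhedral functions are tubular.

*Proof:* The first two cases and affine substitutions are immediate. An analytic convex function that is affine on a segment is affine on its line. It then has the same slope on all parallel lines [17, Sec. 8].

If a sum of convex functions is affine on a segment, so is every summand. Finally, suppose a maximum is affine on a segment with midpoint $z$. By convexity, each function attaining the maximum at $z$ agrees with it on the segment. The other functions are irrelevant near $z$. ∎

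### B. Graph Theory

Let $L$ be the Laplacian of a connected undirected graph with $n\ge2$ vertices and weights $a_{ij}$, and let $L^\dagger$ be its pseudoinverse. Put
$$\mathbf L=L\otimes I_d,\qquad S=L^\dagger\otimes I_d,\qquad E=\Big\{z\in\mathbb R^{nd}:\sum_i z_i=0\Big\}.$$
As in [1], $E$ is given the inner product $\langle z,z'\rangle_S=z^{\mathrm T}Sz'$. Its norm and distance are written $\|\cdot\|_S$ and $\operatorname{dist}_S$. Since $S\mathbf L$ is the orthogonal projector onto $E$,
$$\mathbf L\xi\in E,\qquad \langle \mathbf L\xi,z\rangle_S=\xi^{\mathrm T}z\qquad(\xi\in\mathbb R^{nd},\ z\in E).\tag{1}$$

### C. Problem Formulation

With $x_i\in\mathbb R^d$, consider
$$\begin{aligned}\text{minimize}\quad&f(x)=\sum_{i=1}^nf^i(x_i)\\ \text{subject to}\quad&\sum_{i=1}^nx_i=b,\qquad g_{il}(x_i)\le0\quad(1\le i\le n,\ 1\le l\le m).\end{aligned}\tag{2}$$
Let $S_1=\{x:\sum_ix_i=b\}$. Denote the feasible region by $\Omega$, the optimal set by $X^*$ and the optimal value by $f^*$.

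*Assumption 2.1:*

(i) The graph is undirected and connected.

(ii) All $f^i$ and $g_{il}$ are finite convex functions on $\mathbb R^d$.

(iii) $X^*$ is nonempty.

*Assumption 2.2:* There is $\Lambda$ such that $\min_{v\in\partial f(x)}\|v\|\le\Lambda(1+\|x\|)$ for all $x\in\Omega$.

Assumption 2.2 holds whenever $\Omega$ is bounded, as it is in [1]. It also holds for sums of Lipschitz and quadratic costs on any $\Omega$.

## III. A CONTINUOUS-TIME ALGORITHM WITH A GENERAL GAIN

Set $J_i(x_i)=\sum_l(g_{il}(x_i))_+$ and $J(x)=\sum_iJ_i(x_i)$. Agent $i$ follows
$$\dot x_i=-\sum_ja_{ij}(\xi_i-\xi_j),\qquad \xi_i\in\partial f^i(x_i)+\rho(t)\partial J_i(x_i).$$
In compact form,
$$\dot x\in-\mathbf L\big(\partial f(x)+\rho(t)\partial J(x)\big),\qquad x(0)\in S_1.\tag{3}$$

*Definition 3.1:* A *gain* is a measurable function $\rho:[0,\infty)\to[0,\infty)$ together with times $0=t_0<t_1<\cdots$, which either tend to infinity or end with the term $+\infty$. It is required that

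1) $\rho$ is bounded on compact subsets of each *cycle* $[t_k,t_{k+1})$;
2) $\int_{t_k}^{t_{k+1}}\rho\,\mathrm dt=\infty$ whenever $t_{k+1}<\infty$.

The finite $t_k$ with $k\ge1$ are the *poles*, and $h_k=t_{k+1}-t_k$.

The gain $(t+1)^2$ of [1] has no pole, so $h_0=\infty$. The gain
$$\rho_q(t)=\frac{(t+1)^2}{1-\{t^q\}},\qquad q>1,\tag{4}$$
has poles $t_k=k^{1/q}$, and $\sum_kh_k^2<\infty$ exactly when $q>2$.

A *solution* of (3) is a continuous function on $[0,\infty)$ that is locally absolutely continuous on each cycle and satisfies (3) almost everywhere. By continuity, a differential inequality with locally bounded right-hand side can be integrated across poles.

Define $\gamma(z)=\min_{v\in\partial f(z)}\|\mathbf Lv\|_S$. By (1),
$$f(z)-f(x)\le\gamma(z)\|x-z\|_S\qquad(x,z\in S_1).\tag{5}$$

*Theorem 3.1:* Under Assumption 2.1, (3) has a unique solution for every gain. It stays in $S_1$, and $x(t_k)\in\Omega$ at every pole. For each $z\in\Omega$,
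$$\frac{\mathrm d}{\mathrm dt}\frac12\|x-z\|_S^2\le f(z)-f(x)-\rho J(x)\quad\text{a.e.},\tag{6}$$
$$\|x(t)-z\|_S\le\|x(s)-z\|_S+\gamma(z)(t-s)\qquad(s\le t).\tag{7}$$

*Proof:* Consider one cycle, with $x(t_k)\in S_1$. Lemma 2.1 gives a local solution, which stays in $S_1$ by (1). By (1) and monotonicity, the $S$-distance between two solutions is nonincreasing, so the solution is unique.

Write $\dot x=-\mathbf L\xi$. The left side of (6) equals $\xi^{\mathrm T}(z-x)$, so (6) follows from convexity and $J(z)=0$. Combining (5) and (6) gives (7). Hence the solution exists on the whole cycle.

Suppose $t_{k+1}<\infty$. By (7), $x$ is bounded on the cycle, and then (6) gives $\int_{t_k}^{t_{k+1}}\rho J(x)\,\mathrm dt<\infty$. Since $\rho$ is not integrable near $t_{k+1}$, there are $s_j\uparrow t_{k+1}$ with $J(x(s_j))\to0$. A subsequence of $x(s_j)$ converges to some $z\in\Omega$.

Applying (7) with this $z$ and $s=s_j$ shows that $x(t)\to z$ as $t\uparrow t_{k+1}$. Set $x(t_{k+1})=z$ and continue with the next cycle. ∎

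The next statement is standard for diagonal penalty methods [9], [10]. A proof is included for completeness.

*Theorem 3.2:* Let Assumption 2.1 hold, let $X^*$ be bounded and let $\rho(t)\to\infty$. Then $\operatorname{dist}_S(x(t),X^*)\to0$. In particular, $x$ is bounded.

*Proof:* Fix $\varepsilon>0$. The increasing open sets $\{f-f^*+jJ>0\}$, $j\in\mathbb N$, cover the compact set $\Sigma=\{x\in S_1:\operatorname{dist}_S(x,X^*)=\varepsilon\}$. Hence $f-f^*+\rho_0J\ge c$ on $\Sigma$ for some $\rho_0,c>0$.

This function is convex and vanishes on $X^*$, so the same bound holds on $S_1$ wherever $\operatorname{dist}_S(x,X^*)\ge\varepsilon$. Let $z$ be the $S$-nearest point of $X^*$ to $x(t)$. The computation giving (6) yields
$$\frac{\mathrm d}{\mathrm dt}\frac12\operatorname{dist}_S^2(x,X^*)=\langle\dot x,x-z\rangle_S\le-c$$
for almost all $t$ at which $\rho(t)\ge\rho_0$ and the distance is at least $\varepsilon$. The distance is therefore eventually at most $\varepsilon$. ∎

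## IV. CONVERGENCE ANALYSIS

### A. Square-Summable Cycles Are Sufficient

Although (3) contains no projection, its values at the poles satisfy the basic inequality of the projected subgradient method. Once this is shown, the classical quasi-Fejér argument [19] applies.

*Theorem 4.1:* Let Assumption 2.1 hold and let $\sum_kh_k^2<\infty$. Suppose that either Assumption 2.2 holds, or $X^*$ is bounded and $\rho(t)\to\infty$. Then the solution of (3) converges to an optimal solution of (2). Moreover,
$$\operatorname{dist}_S(x(t),\Omega)\le C(t-t_k)\qquad(t_k\le t\le t_{k+1},\ k\ge1).$$

*Proof:* All $h_k$ are finite, so there are infinitely many poles and $\sum h_k=\infty$. For $k\ge1$ put
$$x^k=x(t_k)\in\Omega,\qquad\gamma_k=\gamma(x^k),\qquad e_k=f(x^k)-f^*\ge0.$$
On $[t_k,t_{k+1}]$, inequalities (7) and (5) with $z=x^k$ give
$$\|x(t)-x^k\|_S\le\gamma_k(t-t_k),\qquad f(x(t))\ge f(x^k)-\gamma_k^2(t-t_k).\tag{8}$$
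Insert the second bound in (6) and integrate. For every $z\in\Omega$,
$$\|x^{k+1}-z\|_S^2\le\|x^k-z\|_S^2-2h_k\big(f(x^k)-f(z)\big)+\gamma_k^2h_k^2.\tag{9}$$

Fix $x^*\in X^*$ and let $r_k=\|x^k-x^*\|_S^2$. Under Assumption 2.2, $\gamma_k^2\le C(1+r_k)$, so (9) gives $1+r_{k+1}\le(1+r_k)(1+Ch_k^2)$. Thus $(x^k)$ is bounded. Under the alternative hypothesis it is bounded by Theorem 3.2. In both cases $\bar\gamma=\sup_k\gamma_k<\infty$, and (8) gives the distance estimate.

Summing (9) with $z=x^*$ gives
$$\sum_{k\ge1}h_ke_k<\infty.\tag{10}$$
Hence $\liminf e_k=0$, and a subsequence of $(x^k)$ converges to some $\bar x\in X^*$. By (9) with $z=\bar x$,
$$\|x^k-\bar x\|_S^2\le\|x^j-\bar x\|_S^2+\bar\gamma^2\sum_{i\ge j}h_i^2\qquad(k\ge j).$$
Letting $j\to\infty$ along the subsequence shows that $x^k\to\bar x$. Finally, (8) and $h_k\to0$ give $x(t)\to\bar x$. ∎

*Theorem 4.2:* Let Assumption 2.1 hold, together with either Assumption 2.2 or boundedness of $X^*$. For the gain (4) with $q>2$, the solution converges to an optimal solution and
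$$|f(x(t))-f^*|=o(1/t),\qquad\operatorname{dist}_S(x(t),\Omega)=O(t^{1-q}).$$

*Proof:* The $h_k$ decrease and are of order $t_k^{1-q}$, so Theorem 4.1 gives convergence and the second estimate. For the first we use suffix averages, following Shamir and Zhang [20].

Fix a large $K$, and let $j_0=\lceil K/2\rceil$ and $\bar h=h_{j_0}\le Ch_K$. For $j_0\le j\le K$ define
$$H_j=\sum_{k=j}^Kh_k,\qquad A_j=\frac1{H_j}\sum_{k=j}^Kh_ke_k.$$
Summing (9) over $j\le k\le K$ with $z=x^j$ gives $A_j\le e_j+\bar\gamma^2\bar h/2$. For $j<K$ we have $H_{j+1}A_{j+1}=H_jA_j-h_je_j$ and $H_{j+1}\ge(K-j)h_K$. Therefore
$$A_{j+1}\le A_j+\frac{\bar\gamma^2\bar h\,h_j}{2H_{j+1}}\le A_j+\frac{Ch_K}{K-j},$$
and so $e_K=A_K\le A_{j_0}+Ch_K\log K$.

Since $H_{j_0}$ is of order $t_K$, (10) gives $A_{j_0}=o(1/t_K)$. Also $h_K\log K=o(1/t_K)$, because $q>2$. Finally, $f$ is Lipschitz on bounded sets, so (8) gives $|f(x(t))-f(x^K)|\le Ch_K$ on $[t_K,t_{K+1}]$. ∎

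The choice $q=3$ gives the rates stated in the abstract.

### B. Square-Summable Cycles Are Necessary

The counterexamples have $n=d=2$, $a_{12}=1$ and $b=0$. Write $x_1=(p,y)$, so that $x_2=-x_1$ on $S_1$. The costs are $f^1=-y$ and $f^2=0$. Each agent has the constraints $|x_{i1}|-1\le0$ and $|x_{i2}|-1\le0$. Agent 1 has one more constraint, $G(p,y)\le0$, and the third constraint function of agent 2 is the constant $-1$. Call this problem $\mathcal P(G)$.

Let $\tau_\nu=4^{-\nu}$. For signs $\sigma_\nu\in\{\pm1\}$ and positive weights with $w_1\le1/2$ and $w_{\nu+1}\le w_\nu/2$, take
$$G(p,y)=\sum_{\nu\ge1}w_\nu\big(y-\tau_\nu(2+\sigma_\nu p)\big)_+.\tag{11}$$
The feasible values of $(p,y)$ form the rectangle $[-1,1]\times[-1,0]$, and the optimal values form its top edge. The idea is that the penalty pushes the state back along slightly tilted normals. This moves $p$ by an amount comparable to $\int y\,\mathrm dt$, in a direction set by the signs.

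The series (11) can be subdifferentiated term by term, by dominated convergence of directional derivatives. Thus (3) reads
$$\dot p=\rho\Big(\sum_\nu\theta_\nu w_\nu\sigma_\nu\tau_\nu-\beta_p\Big),\qquad\dot y=1-\rho(\Theta+\beta_y),\qquad\Theta=\sum_\nu\theta_\nu w_\nu.\tag{12}$$
Here $\beta_p\in2\partial(|p|-1)_+$, $\beta_y\in2\partial(|y|-1)_+$ and $\theta_\nu\in[0,1]$. When $|p|\le1$,
$$\theta_\nu=0\ \text{ if }y<\tau_\nu,\qquad\theta_\nu=1\ \text{ if }y>3\tau_\nu.\tag{13}$$

*Lemma 4.1:* For any gain, the solution of (12) with $x(0)=0$ has the following properties.

1) $|p(t)|\le1$ and $0\le y(t)\le t$ for all $t$.
2) Suppose $\sigma_\nu=\sigma$ for $\nu'\le\nu<\nu''$, and $\tau_{\nu''}(T'+1)\le1$. If $y<4\tau_{\nu'}$ and $\sigma p<1$ on $[T,T']$, then $\int_T^{T'}y\,\mathrm dt<100$.

*Proof:* Since $\sum w_\nu\tau_\nu<2$, the function $|p|$ is nonincreasing wherever $|p|>1$. By (13), $\dot y\ge1$ wherever $y<0$. Also $\dot y\le1$ wherever $y\ge0$. This proves 1).

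Now work on $[T,T']$. Since $y<4\tau_{\nu'}\le1$, we have $\beta_y=0$, hence $\rho\Theta=1-\dot y$. Also $\theta_\nu=0$ for $\nu<\nu'$. The condition $\sigma p<1$ gives $-\sigma\beta_p\ge0$.

If $y>0$, let $\mu\ge1$ be the smallest index with $y>3\tau_\mu$. Then $y\le12\tau_\mu$, $\theta_\mu=1$ and $\sum_{\nu>\mu}w_\nu\le w_\mu$. Consequently
$$\sum_\nu\theta_\nu w_\nu\tau_\nu\ge\tau_\mu\sum_{\nu\le\mu}\theta_\nu w_\nu\ge\frac{\tau_\mu}2\Theta\ge\frac y{24}\Theta.$$
The resulting inequality also holds when $y=0$.

For every $\nu\ge\nu'$ we have $\sigma\sigma_\nu\tau_\nu\ge\tau_\nu-2\tau_{\nu''}$. Hence $\sigma\dot p\ge(y/24-2\tau_{\nu''})(1-\dot y)$, that is,
$$\frac{\mathrm d}{\mathrm dt}\Big(\sigma p+\frac{y^2}{48}-2\tau_{\nu''}y\Big)\ge\frac y{24}-2\tau_{\nu''}.$$
Integrating, and using $|p|\le1$ and $0\le y<1$, gives
$$\frac1{24}\int_T^{T'}y\,\mathrm dt\le2+\frac1{48}+2\tau_{\nu''}(T'+1)\le4+\frac1{48}.$$
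This proves 2). ∎

*Theorem 4.3:* Let $\rho$ be a gain with $\sum_kh_k^2=\infty$, for instance any locally bounded gain. There is a feasible problem with $n=d=2$, linear costs and bounded local constraint sets for which the solution of (3) from $x(0)=0$ does not converge to an optimal solution.

*Proof:* Suppose that the solution converges to an optimal solution for every such problem.

*Step 1: a consequence for the gain.* Fix $w>0$ and consider $\mathcal P(wy_+)$. The second coordinate $\tilde y$ of its solution tends to $0$, and $\dot{\tilde y}\ge1-w\rho$ whenever $|\tilde y|<1$. Therefore
$$\limsup_{T\to\infty}\ \sup_{T\le s\le t}\int_s^t(1-w\rho)\le0.\tag{14}$$
The integral is $-\infty$ if $(s,t]$ contains a pole.

*Step 2: an upper bound for $y$.* Fix $\nu$ and $w_\nu$. We claim that there is a time after which $y\le\frac72\tau_\nu$, whatever the other weights and the signs in (11) are.

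By (14) with $w=w_\nu/2$, there is $T$ such that
$$\int_s^t(1-w_\nu\rho)\le\frac{\tau_\nu}2-(t-s)\qquad(T\le s\le t).$$
Let $t\ge2T$ and $y(t)>3\tau_\nu$. Take the smallest $s\ge T$ such that $y>3\tau_\nu$ on $(s,t]$. This interval contains no pole, because the state is feasible at poles. On it, $\dot y\le1-w_\nu\rho$ by (13).

If $s=T$, then $y(t)\le T+\tau_\nu/2-(t-T)\le\tau_\nu/2$, which is impossible. So $y(s)=3\tau_\nu$, and $y(t)\le\frac72\tau_\nu$ as claimed.

*Step 3: choice of the parameters.* Start with $\nu_1=1$ and $w_1=1/2$. Suppose $\nu_j$ and $w_1,\dots,w_{\nu_j}$ have been chosen, and put $\tau=\tau_{\nu_j}$. By Step 2, choose $T_j\ge j$ such that $y\le\frac72\tau$ on $[T_j,\infty)$ for all later choices.

There is a finite family $\mathcal I_j$ of disjoint nondegenerate compact intervals in $[T_j,\infty)$, each contained in one cycle, such that
$$|I|\le\tau\quad(I\in\mathcal I_j),\qquad\sum_{I\in\mathcal I_j}|I|^2\ge400.$$
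This is clear if there is an infinite cycle. Otherwise cycle $k$ contains an interval of length $\min\{h_k/2,\tau\}$, and the squares of these lengths have infinite sum.

Let $T_j'$ be the largest endpoint in $\mathcal I_j$. Choose $\nu_{j+1}>\nu_j$ with $\tau_{\nu_{j+1}}(T_j'+1)\le1$, and set $\sigma_\nu=(-1)^j$ for $\nu_j\le\nu<\nu_{j+1}$. The gain is bounded on each $I\in\mathcal I_j$, so we can choose $0<w_{\nu_j+1}\le w_{\nu_j}/2$ with
$$2w_{\nu_j+1}\int_I\rho\,\mathrm dt\le\frac{|I|}4\qquad(I\in\mathcal I_j).\tag{15}$$
Put $w_{\nu+1}=w_\nu/2$ for $\nu_j<\nu<\nu_{j+1}$. This completes the induction and defines $G$.

*Step 4: contradiction.* Let $I=[a,a+\ell]\in\mathcal I_j$ and $t\in I$. Wherever $y<\tau_{\nu_j}$, (13) gives $\dot y\ge1-2w_{\nu_j+1}\rho$. Integrate from the last time in $[a,t]$ at which $y\ge\tau_{\nu_j}$, or from $a$ if there is none. Using (15), $\ell\le\tau_{\nu_j}$ and $y(a)\ge0$, we get in both cases
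$$y(t)\ge t-a-\ell/4.$$
Thus $\int_Iy\,\mathrm dt\ge\ell^2/4$, and
$$\int_{T_j}^{T_j'}y\,\mathrm dt\ge100\qquad\text{for every }j.\tag{16}$$

By hypothesis, $p(t)$ has a limit $\bar p$. Choose $\sigma\in\{\pm1\}$ with $\sigma\bar p\le0$. For large $j$ with $(-1)^j=\sigma$, we have $\sigma p<1$ on $[T_j,T_j']$. Lemma 4.1, with $\nu'=\nu_j$ and $\nu''=\nu_{j+1}$, now contradicts (16). ∎

Theorems 4.1 and 4.3 together give the criterion: *a gain yields convergence to an optimal solution for all problems satisfying Assumptions 2.1 and 2.2 if and only if $\sum_kh_k^2<\infty$.*

Auxiliary states, momentum or averaging cannot replace the poles if the dependence on the data remains continuous. To see this, let $\chi(s)=\int_0^se^{-1/r}\,\mathrm dr$ for $s>0$, and $\chi(s)=0$ otherwise. For $w$ in the compact product space $W=\prod_{\nu\ge1}[0,2^{-\nu}]$, define
$$G_w(p,y)=\sum_\nu w_\nu\,\chi\big(y-\tau_\nu(2+(-1)^\nu p)\big).$$
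Each $G_w$ is convex and $C^\infty$. It depends continuously on $w$, together with all its derivatives, uniformly on compact sets.

*Theorem 4.4:* Consider any deterministic algorithm, centralized or distributed, in continuous or discrete time. Suppose its output on $\mathcal P(G_w)$ at each fixed time is continuous in $w\in W$. Then for some $w$ the output does not converge to an optimal solution.

*Proof:* This is a Baire category argument. Suppose the algorithm always succeeds, and let $p(t;w)$ be the first coordinate of its output. The sets
$$U_N^\pm=\{w\in W:\ \pm p(t;w)>1/2\text{ for some }t>N\},\qquad N\in\mathbb N,$$
are open.

If $w$ has a last nonzero entry $w_\nu$, the constraint $G_w\le0$ reduces on $|p|\le1$ to $y\le\tau_\nu(2+(-1)^\nu p)$. The optimal solution is then unique and has $p=(-1)^\nu$. Such $w$ with $\nu$ even are dense in $W$, and so are those with $\nu$ odd. Hence every $U_N^\pm$ is dense.

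By Baire's theorem, some $w$ belongs to all these sets. For this $w$, $p(t;w)$ has no limit, a contradiction. ∎

*Remark 4.1:* For $d=3$, exact local projections do not remove this obstruction. Keep the costs and $b=0$, and use the local sets
$$\{(p,y,z):|p|,|y|\le1,\ G_w(p,y)\le z\le2\}\quad\text{and}\quad[-1,1]^2\times[0,1].$$
They depend continuously on $w$ in the Hausdorff metric, and feasibility forces $z=G_w(p,y)=0$. The same proof therefore applies to every algorithm whose finite-time outputs are Hausdorff continuous in the local sets.

### C. Convergence with the Original Gain

For many problems no pole is needed. The proof below restricts the penalized cost to slices parallel to $X^*$. On each slice it uses the classical length estimate for a convex function that has a ball of minimizers [21].

*Theorem 4.5:* Let Assumption 2.1 hold, let $X^*$ be bounded, and let all $f^i$ and $g_{il}$ be tubular. For every gain with $\rho(t)\to\infty$, including $(t+1)^2$, the solution of (3) converges to an optimal solution. The tubularity hypothesis is automatic when $d=1$.

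*Proof:* Let $V=\operatorname{span}(X^*-X^*)\subseteq E$, and take $x^*$ in the relative interior of $X^*$. Decompose
$$x(t)=x^*+a(t)+c(t),$$
where $a(t)\in V$ and $c(t)\in E$ is $S$-orthogonal to $V$. By Theorem 3.2, $c(t)\to0$.

The functions $f$ and $J$ are constant on $X^*$, and they are tubular by Lemma 2.2. Apply Definition 2.1 at $x^*$ to a basis of $V$. This gives $r>0$ such that
$$f(x^*+c+w)=f(x^*+c),\qquad J(x^*+c+w)=J(x^*+c)$$
whenever $c\in E$, $w\in V$ and $\|c\|_S,\|w\|_S\le r$.

For large $t$, the restriction of $F_t=f+\rho(t)J$ to $x^*+c(t)+V$ is thus convex and constant on a ball. Every point of that ball minimizes the restriction. Writing $\dot x=-\mathbf L\xi$ with $\xi\in\partial F_t(x)$, we obtain
$$\langle\dot a,a-w\rangle_S=\xi^{\mathrm T}(w-a)\le F_t(x^*+c+w)-F_t(x)\le0$$
for all $w\in V$ with $\|w\|_S\le r$. Maximizing over $w$ gives
$$\frac{\mathrm d}{\mathrm dt}\frac12\|a\|_S^2+r\|\dot a\|_S\le0.$$
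Hence $\dot a$ is integrable on a half-line and $a(t)$ converges. So $x(t)$ converges, and its limit is optimal by Theorem 3.2. ∎

Thus Slater's condition can simply be deleted from [1, Theorem 4.2] when $d=1$. By Theorem 4.3, it cannot be deleted when $d=2$.

## V. EXAMPLES

*Example 1 (no multiplier):* Let $n=2$, $d=3$, $a_{12}=1$, $b=(2,0,0)^{\mathrm T}$, $f^1=x_{12}$ and $f^2=0$. Each agent has the constraints
$$x_{i1}^2+x_{i2}^4-1\le0,\qquad\|x_i\|^2-4\le0.$$
The demand for the first resource equals the total capacity, so feasibility forces $x_{i1}=1$ and $x_{i2}=0$. The optimal set is the segment on which $x_{13}=-x_{23}\in[-\sqrt3,\sqrt3]$.

At feasible points, all gradients of the inequality constraints have zero second component. Hence no Lagrange multiplier exists. For the same reason, (3) gives $\dot x_{12}=-1$ at feasible points, so no gain keeps the state feasible during a time interval.

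The points $x_1=(1,-s,0)^{\mathrm T}$, $x_2=(1,s,0)^{\mathrm T}$ show that $f^*-\inf_{S_1}(f+\rho J)$ is at least of order $\rho^{-1/3}$. For $\rho=(t+1)^2$ this is not integrable, so the condition of [11] fails. The data are polynomial, however, and Theorem 4.5 gives convergence with that gain. Theorem 4.2 applies with the gain $\rho_3$.

*Example 2 (explicit failure of the original gain):* In (11), take $w_\nu=16^{-\nu}$ and $\sigma_\nu=(-1)^j$ for $j^2\le\nu<(j+1)^2$. Let $\rho=(t+1)^2$ and $x(0)=0$.

Theorem 3.2 gives $y\to0$. For $0\le y<1$, (13) gives $y^2/144\le\Theta\le2y^2$. Thus, for large $t$, we have $\dot y\ge1/2$ when $y\le1/(2(t+1))$, and $\dot y\le-3$ when $y\ge24/(t+1)$. It follows that eventually
$$\frac1{2(t+1)}\le y(t)\le\frac{24}{t+1}.$$

Take $\nu'=j^2$, $\nu''=(j+1)^2$, $T=6\cdot4^{\nu'}$ and $T'=4^{\nu''}-1$. For large $j$, we have $y<4\tau_{\nu'}$ on $[T,T']$ and $\int_T^{T'}y\,\mathrm dt\ge100$. By Lemma 4.1, $p$ must reach $(-1)^j$ in this interval. The allocation therefore moves between the two ends of the optimal segment forever.

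In this example $G\ge y^3/1024$ for $|p|\le1$ and $0\le y\le1$, as one sees from the term with $y/16<\tau_\nu\le y/4$. So the failure already occurs at the exponent $\alpha=3$, the first one not covered by [11]. With the gain $\rho_3$, the solution converges by Theorem 4.2.

## VI. CONCLUSIONS

Over a fixed connected undirected graph, the algorithm of [1] solves every problem satisfying Assumptions 2.1 and 2.2 exactly when the cycle lengths of its gain are square summable. Such gains require no constraint qualification, and explicit ones give an $o(1/t)$ cost error. No algorithm with finite-time outputs continuous in the constraint functions has the same convergence guarantee. For tubular data with a nonempty bounded optimal set, the original gain suffices.

Directed graphs are not treated here. Neither are problems that have both an unbounded optimal set and superlinear subgradient growth on the feasible region.
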